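# Online PCA Beyond the 50% Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $d$ principal components in $\mathbb R^p$ from a stream in which only a fraction $\alpha$ of the samples is authentic. The other samples are arbitrary and may be the majority. We give a one-pass algorithm that needs no initial estimate and whose memory and sample size are nearly linear in $p$. It returns $L$ subspaces, for any $L>1/\alpha-1$; in particular, one subspace suffices when $\alpha>1/2$. For fixed $d\ge2$, $\alpha\le1/2$ and $2/\alpha\le L=O(\alpha^{-d/2})$, the best of them misses signal variance of order $\alpha^{-2}L^{-2/d}$, up to a factor $\log(2/\alpha)$. A matching lower bound holds for all estimators, whatever their memory, running time and sample size.

## 1 Introduction

This paper concerns Principal Component Analysis (PCA) on a stream that contains outliers and is too large to store. Feng, Xu, Mannor and Yan [1] proposed an online algorithm for this problem and measured it by the Expressed Variance (E.V.), the share of the signal variance that its output captures. Their main theorem bounds the limiting E.V. from below.

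That theorem has several restrictions. It requires an initial estimate that is correlated with the signal and far enough from the outliers. Its bound never exceeds $(s-1)^2/(s+1)^2$, where $s$ is the signal noise ratio. The algorithm stores a $p\times p$ matrix. Finally, no method with a single output can work once half of the data are outliers, because the outliers can imitate a second signal.

We remove the initial condition, obtain a deficit $1-\mathrm{E.V.}$ that is inversely proportional to the signal variance, and use memory nearly linear in $p$. We also cover every outlier fraction below one by returning a short list of subspaces. Our main contribution is the trade-off between the list size and the E.V., which we determine up to a logarithm for fixed $d$. With $O(1/\alpha)$ subspaces, the optimal missed variance is about $\alpha^{-2+2/d}$. The usual argument, which compares candidates in pairs, gives only $\alpha^{-2}$.

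The gain comes from a resampling step. We first fit a few models that together account for part of the authentic data. If none of them is accurate, they must cut across the true subspace, and then they put substantial probability near it. The span of $d$ *synthetic* points drawn from these wrong models therefore has a good chance of being accurate. We know of no earlier result that gives this trade-off, even in batch mode.

## 2 Related Work

Batch methods for PCA with a minority of outliers include [2, 3, 4]. The closest streaming result is due to Diakonikolas, Kane, Pensia and Pittas [6], building on [5]. For an outlier fraction $\lambda$ below a small constant, they find one direction carrying a $1-O(\lambda\log(1/\lambda))$ share of the top eigenvalue, with nearly linear memory and $\mathrm{poly}(p/\lambda)$ samples. Their result allows general subgaussian data, but its error bound does not vanish as the signal grows.

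A majority of outliers is the subject of list-decodable learning [7]. Subspaces are treated in [8, 9] and covariances in [10, 11], all in batch mode. Bakshi and Kothari [9] recover a projector to Frobenius error $O(1/\alpha)$, which is informative only when $d\gg\alpha^{-2}$. Their high-accuracy method uses $p^{O(1/\alpha^2)}$ samples and a list superpolynomial in $1/\alpha$. RANSAC [12] needs about $\alpha^{-d}$ candidates before one is spanned by authentic points. Recently, [13] studied a related testing problem with a rotationally invariant null distribution.

Two works are closest to our trade-off. For regression with unit noise, Diakonikolas et al. [14] obtain error $O(\alpha^{-1}\sqrt{\log(1/\alpha)})$ with a list of size $O(1/\alpha)$, and show that this is nearly tight when the dimension is large. Our Lemma 4 adapts their pairwise argument, and our lower bound uses their device of a density that dominates many models. Chen et al. [15] trade list size for accuracy in Gaussian mean estimation.

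We borrow several other ideas. The stored random filters and the trace-power potential come from [5, 6], and the trace inequality behind them extends one in [3]. The split into a spectral stage and a low-dimensional stage follows [16]. We also use block power iteration [17] and the randomized range finder [18]. Lemma 5 was suggested by Wolff's hairbrush argument [19]. Lemma 6 combines maximum-volume bases [20] with the exchangeability argument of [21].

## 3 The Algorithm

### 3.1 Problem Setup

There are $T$ observations in $\mathbb R^p$. Let $\lambda<1$ be the outlier fraction and put $\alpha=1-\lambda$. Of the observations, $\lceil\alpha T\rceil$ are independent authentic samples
$$y_i=Ax_i+n_i,\qquad x_i\sim\mu,\qquad n_i\sim\mathcal N(0,I_p),$$
with $x_i$ independent of $n_i$. The matrix $A\in\mathbb R^{p\times d}$ is unknown and nonzero, and $d<p$. As in [1], $\mu$ is spherically symmetric and absolutely continuous, with identity covariance. We impose no further tail condition and no condition on the singular values of $A$.

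The outliers are arbitrary and may depend on all the authentic samples. In [1] they are spread evenly through the stream. We express this by revealing the $T$ observations in uniformly random order. Other orders are discussed in Section 4.

Write $P_W$ for the orthogonal projector onto $W$, and $\|\cdot\|$ for the Euclidean or operator norm. A $d$-dimensional subspace $W$ has
$$\mathrm{E.V.}(W)=\frac{\|P_WA\|_F^2}{\|A\|_F^2}=1-\frac{\|(I-P_W)A\|_F^2}{\|A\|_F^2}.$$

The algorithm is given $d$, $\alpha$, a list size $L$, a failure probability $\delta\le1/2$, and numbers $\gamma\in(0,1]$ and $K\ge1$ such that
$$\alpha(L+1)\ge1+\gamma,\qquad \Pr\big(\sqrt d/K\le\|x\|\le K\sqrt d\big)\ge1-\eta,\quad\text{where }\eta=\gamma/10.$$
Such a $K$ exists for every $\mu$. For Gaussian $\mu$ it can be chosen independently of $d$. Constants $C,c>0$ depend only on $K$ and $\gamma$. We write
$$q(r)=\lceil\log(2rd/(\alpha\delta))\rceil,\qquad \ell=q(p).$$
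Memory is counted in real numbers.

### 3.2 Online List PCA Algorithm

The first routine finds a small subspace that contains nearly all of the signal. It stores a growing collection of tests, each frozen when it is stored. A sample is *accepted* if it passes every stored test. The constants $C_k,\Lambda_*,C_b$ are chosen sufficiently large, in this order.

---

**Algorithm 1: Reduce** (for a stream in $\mathbb R^r$, $d\le r\le p$)

**Parameters:** $q=q(r)$, $k=2\lceil C_kdq/\alpha\rceil$, $b=\lceil C_bq^4(r+k)\rceil$, $J=\lceil(2q+1)\log_2(rk)\rceil$, $\nu_*=\lceil\log_2q\rceil$.

**Initialization:** Let $U$ be the span of the next $k$ samples. Set $\Pi=I-P_U$ and $\Lambda=rk\Lambda_*$. Store the test $\|\Pi y\|^2\le\Lambda$.

**Repeat $J$ times:**

a) Store the test $\|\Pi y\|^2\le(r+k)\Lambda$.

b) Draw independent standard Gaussian $\Omega,\Omega'\in\mathbb R^{r\times k}$. Read $q$ batches of size $b$. Let $\hat\Sigma_j=b^{-1}\sum\Pi yy^T\Pi$, summed over the accepted samples of batch $j$, and let $B=\Lambda^{-q}\hat\Sigma_q\cdots\hat\Sigma_1$. Accumulate $B\Omega$ and $B\Omega'$ sample by sample, without forming $\hat\Sigma_j$ or $B$.

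c) Add the range of $B\Omega$ to $U$ and update $\Pi$. Set $F=k^{-1/2}(\Pi B\Omega')^T$.

d) Put $t_\nu=2^\nu\Lambda/100$. Read one more batch, and let $\hat f_\nu$ be the fraction of it that is accepted and has $\|Fy\|^2>t_\nu$. Take the least $\nu\in\{0,\dots,\nu_*-1\}$ with $\hat f_\nu\ge4^{-\nu}$, or $\nu=\nu_*$ if there is none. Store the test $\|Fy\|^2\le t_\nu$.

e) Multiply $\Lambda$ by $2^{-1/(2q+1)}$.

**Return** $U$, enlarged to dimension $d$ if it is smaller.

---

The second stage works with $N$ stored samples $y_1,\dots,y_N\in\mathbb R^m$. For a large constant $C_N$, set
$$N=\left\lceil \frac{C_N(m^2+\log(1/\delta))}{\alpha^4}\right\rceil,\quad h=\lceil(1-3\eta)\alpha N\rceil,\quad \theta=\frac{\eta\alpha}{16},\quad \tau^2=60d\log\frac{16}{\theta}.$$
For a matrix $D$ with $d$ columns and $g\sim\mathcal N(0,I_d)$, let
$$\Psi(D)=\det(I+D^TD)^{-1/2}=\mathbb E\,e^{-\|Dg\|^2/2}.$$

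**Definition 1** (Fit). *A fit consists of a matrix $A'\in\mathbb R^{m\times d}$, a set $\mathcal I$ of $h$ stored indices, and vectors $x'_i\in\mathbb R^d$ for $i\in\mathcal I$, such that:*

- (F1) $\|x'_i\|\le K\sqrt d$ *for all* $i\in\mathcal I$;
- (F2) $\#\{i\in\mathcal I:\|Dx'_i\|\le1\}\le(6\Psi(D/K)+\theta)h$ *for every* $D$;
- (F3) $\#\{i\in\mathcal I:\|P(y_i-A'x'_i)\|>\tau\}\le\theta h$ *for every orthogonal projector $P$ of rank at most $2d$.*

---

**Algorithm 2: Online List PCA**

1. Run Reduce to get $U_1$. Run it again on the following samples, written in orthonormal coordinates after projection onto $U_1$, to get $U_2\subseteq U_1$.
2. Identify $U_2$ with $\mathbb R^m$ and store the projections of the next $N$ samples.
3. While some fit has at most $\eta h$ indices in the union of the index sets already selected, select such a fit. Let $A_1,\dots,A_M$ be the selected matrices, and choose $d$-dimensional subspaces $V_j\supseteq\mathrm{range}(A_j)$ of $\mathbb R^m$.
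4. A *synthetic point* is $z=A_jg$, with $j$ uniform in $\{1,\dots,M\}$ and $g\sim\mathcal N(0,I_d)$. Independently $L-M$ times, take the span of $d$ synthetic points and enlarge it to dimension $d$ if necessary.

**Return** the $L$ subspaces from steps 3 and 4 (or any list if $M=0$).

---

The intuition for Reduce is as follows. The dominant directions of the accepted data are few or many. If they are few, step c) moves them into $U$. If they are many, a signal of rank $d$ can occupy only a small part of them, so step d) can filter along them safely. The second call to Reduce serves only to make step 3 cheaper.

## 4 Main Results

**Theorem 1** (Performance for Every Outlier Fraction). *Suppose $T\ge C\ell^{10}(p/\alpha^2+d^2/\alpha^7)$. With probability at least $1-\delta$, one of the $L$ subspaces $W$ returned by Algorithm 2 satisfies both*
$$1-\mathrm{E.V.}(W)\le\frac{Cd\log(2/\alpha)}{\alpha^2\|A\|_F^2}\tag{1}$$
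*and*
$$1-\mathrm{E.V.}(W)\le\frac{Cd^6}{\|A\|_F^2}\left[\frac1\alpha+\frac{\log(2/\alpha)}{\alpha^2}\left(\frac{\log(5/\delta)}{L}\right)^{2/d}\right].\tag{2}$$
*The single pass uses $O(pd\ell^3/\alpha+d^3\ell^9/\alpha^7)$ memory and $O(pd\ell^3/\alpha)$ amortized operations per sample. Step 3 runs once, after the pass, in $\exp(\mathrm{poly}(d/\alpha,\log(\ell/\delta)))$ operations. This is $p^{o(1)}$ for fixed $d,\alpha,\delta$.*

**Theorem 2** (Lower Bound). *Let $\mu=\mathcal N(0,I_d)$, $0<\lambda<1$, $L\ge1$ and $\sigma\ge1/\alpha$. Let $T$ be sufficiently large in terms of $\alpha$. For every estimator that returns $L$ subspaces of dimension $d$, there are a matrix $A$ with all singular values equal to $\sigma$ and a choice of outliers such that, with probability at least $1/3$, every returned $W$ has*
$$1-\mathrm{E.V.}(W)\ge\frac{\lambda^2}{400\,d\,\alpha^2L^{2/d}\|A\|_F^2}.$$

**Remark 1.** The theorems have the following consequences.

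1. For any fixed $\lambda<1/2$ we may take $L=1$. Then (1) gives $1-\mathrm{E.V.}\le Cd/\|A\|_F^2$ with no initial condition. In the analysis of [1], $s$ is the ratio of signal norm to noise norm, about $\|A\|_F/\sqrt p$. The guaranteed deficit thus falls from at least order $1/s$ to $O(d/(ps^2))$.

2. Fix $d\ge2$, $\gamma$ and $\delta\le1/4$, and let $\lambda$ be bounded away from zero. For every admissible $L=O(\alpha^{-d/2})$, the theorems match up to the factor $\log(2/\alpha)$. For $L=\lceil2/\alpha\rceil$, the optimal worst-case missed variance is $\alpha^{-2+2/d}$ up to this factor.

3. The threshold $\alpha(L+1)>1$ cannot be lowered. If $(L+1)\lceil\alpha T\rceil\le T$ and $p\ge(L+1)d$, the data can contain $L+1$ equally plausible signals with flat spectra on orthogonal subspaces. A subspace has E.V. above $1/2$ for at most one of them. Every estimator therefore fails with probability at least $1/(L+1)$, however strong the signal is.

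**Discussion on the assumptions.** If the order of the stream is arbitrary, reservoir sampling supplies the random prefix that the algorithm reads. Bounds (1) and (2) then hold in one pass with $\tilde O(p^2)$ memory for fixed $d,\alpha$, which is the memory of [1] up to logarithms. A lower bound on the authentic fraction is enough, since surplus authentic samples may be counted as outliers. Unlike [1], we need the noise scale and the number $K$, and step 3 is exponential in a polynomial of $d/\alpha$. Our bounds also do not tend to zero with $\lambda$, so [6] can be better when both the contamination and the signal are weak.

## 5 Proof of The Results

We first show that the authentic data are regular and that Reduce keeps the signal. We then show that the true model is a fit, and analyze the selected and the resampled subspaces in turn. The lemmas are stated here and proved in the supplementary material below.

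Let $\zeta=c_\zeta\alpha/\ell^2$, where the constant $c_\zeta$ is chosen small after the constants of Algorithm 1. In particular, $\zeta\le\theta/8$. Under the hypothesis of Theorem 1, the algorithm reads $O(\ell^7(p+d\ell/\alpha))+N\le\zeta T$ samples.

**Lemma 1.** *With probability at least $1-\delta/5$, there is a set $Z$ of at least $(1-2\eta)\lceil\alpha T\rceil$ authentic indices such that:*

- (R1) $\|x_i\|\le K\sqrt d$ *for all* $i\in Z$;
- (R2) $\#\{i\in Z:\|Dx_i\|\le1\}\le(3\Psi(D/K)+\zeta)|Z|$ *for every* $D$;
- (R3) $\#\{i\in Z:\|Fn_i\|^2>t\}\le(4e^{-t/30}+\zeta)|Z|$ *for every $t>0$ and every matrix $F$ with* $\|F\|_F\le1$.

We now condition on such a data set. The remaining randomness is the order and the algorithm's coins. Properties (R1)–(R3) survive projection onto any subspace, including one that depends on the data. In the next lemmas, $A$ denotes the signal matrix in the current coordinates.

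**Lemma 2.** *Reduce returns a subspace of dimension at most $Cdq^3/\alpha$. With probability at least $1-\delta/5$, it satisfies $\|(I-P_U)A\|^2\le C/\alpha$.*

**Lemma 3.** *With probability at least $1-\delta/5$, the stored samples admit a fit with matrix $A$.*

The selected subspaces already give bound (1).

**Lemma 4.** *If $A$ has a fit, then $1\le M\le2/\alpha$ and $L+1-M\ge\gamma(L+1)/6$. Moreover, $\min_j\|(I-P_{V_j})A\|_F\le C\tau/\alpha$.*

The next lemma is the key step. The worse the selected subspaces are, the more synthetic mass we can find around the true subspace. Fix a $d$-dimensional $V\supseteq\mathrm{range}(A)$ in $\mathbb R^m$.

**Lemma 5.** *Suppose $A$ has a fit, $\rho\ge C\tau$, and $\|(I-P_{V_j})A\|_F>\rho$ for all $j$. Then, for every $u\in V$ with $\|u\|\le1$ and $\|A^Tu\|\ge\rho$, a synthetic point satisfies*
$$\Pr\Big(\mathrm{dist}(z,V)\le2\sqrt d\,\rho\ \text{ and }\ |u^Tz|\ge c_*\|A^Tu\|/\sqrt d\Big)\ge\frac{c\,\alpha\rho}{\tau},\tag{3}$$
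*where $c_*>0$ is a constant.*

The last lemma turns this mass into an accurate subspace.

**Lemma 6.** *Suppose the probability in (3) is at least $\kappa\in(0,1]$ for all such $u$. Then the span $W$ of $d$ independent synthetic points satisfies $\|(I-P_W)A\|\le Cd^2\rho$ with probability at least $\frac12(\kappa/(2e))^d$.*

## 6 Conclusions

Online PCA remains possible at every outlier fraction below one if a short list of answers is allowed. For fixed $d\ge2$ and lists of size up to order $\alpha^{-d/2}$, one pass and nearly linear memory achieve the accuracy of the best batch estimator up to a logarithm. Removing that logarithm, finding the right power of $d$, and making step 3 polynomial in $d/\alpha$ are left open.

# Supplementary Material

## S1 Technical Lemmas

We use four known facts, whose constants are absolute.

**Fact A** ([22, 23]). Consider a set family of VC dimension $v\ge1$ and a sample of size $t$. Each of the following holds with probability at least $1-\beta$.

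- If $t\ge C(v+\log(1/\beta))/\epsilon^2$, all sample frequencies are within $\epsilon$ of their means.
- If $t\ge C(v\log(2/\epsilon)+\log(1/\beta))/\epsilon$, the sample meets every set of measure at least $\epsilon$.

Both statements also hold without replacement: the first by Hoeffding's convex comparison (see [24]), the second by coupling. Sets defined by one quadratic inequality in $\mathbb R^m$ have $v=O(m^2)$.

**Fact B** (Matrix Bernstein, [24]). Sample $b$ matrices without replacement from a collection of positive semidefinite $r\times r$ matrices of norm at most $R$, whose mean has norm at most $2$. For $\epsilon\le1$, the sample mean deviates by more than $\epsilon$ in norm with probability at most $2re^{-cb\epsilon^2/R}$.

**Fact C** ([18, Section 10]). Let $G$ be fixed and let $\Omega$ be standard Gaussian with $k$ columns. Then $\|G\Omega\|\le\|G\|_F+(\sqrt k+t)\|G\|$, except with probability $e^{-t^2/2}$. For even $k\ge8$, we have $\|(I-P_{\mathrm{range}(G\Omega)})G\|\le C\|G\|_F/\sqrt k$, except with probability $6e^{-k/2}$.

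**Fact D** ([25]). An $\exists\forall$ sentence over the reals, with $\mathrm{poly}(N)$ variables and $\mathrm{poly}(N)$ polynomials of degree $\mathrm{poly}(N)$, can be decided in $\exp(\mathrm{poly}(N))$ operations. An algebraic witness can be found within the same bound.

We also need two properties of $\Psi$:
$$e^{-\|D\|_F^2/2}\le\Psi(D)\le1/\|D\|_F,\tag{4}$$
$$\Psi(D)\ge\tfrac R2\,\Psi(RD)\qquad\text{if }\|D\|_F\ge1\text{ and }R\ge1.\tag{5}$$
Let $a_i$ be the eigenvalues of $D^TD$. Then (4) follows from $\sum a_i\le\prod(1+a_i)\le e^{\sum a_i}$. For (5), the condition $\sum a_i\ge1$ gives $\sum a_i/(1+a_i)\ge1/2$, and so
$$\frac{\Psi(D)^2}{\Psi(RD)^2}=\prod_i\Big(1+(R^2-1)\frac{a_i}{1+a_i}\Big)\ge1+\frac{R^2-1}2\ge\frac{R^2}{4}.$$

## S2 Proof of Lemma 1

Let $T_0=\lceil\alpha T\rceil$. The hypothesis on $T$ gives $T_0\ge C(p+\ell)/\zeta+C(d^2+\ell)/\zeta^2$. Let $Z$ consist of the authentic indices with $\sqrt d/K\le\|x_i\|\le K\sqrt d$. Then (R1) holds. By Hoeffding's inequality, $|Z|\ge(1-2\eta)T_0\ge0.8T_0$ except with probability $\delta/15$.

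Let $\omega$ be uniform on the unit sphere. Write $g=\|g\|\omega$ and use $\mathbb Ee^{-\|g\|^2/(2d)}\ge e^{-1/2}$ to get
$$\Psi(D/K)\ge e^{-1/2}\Pr(\|D\omega\|\le K/\sqrt d)\ge e^{-1/2}\Pr(i\in Z,\ \|Dx_i\|\le1).$$
Since $e^{1/2}/0.8<3$, Fact A with accuracy $\zeta/2$ gives (R2) except with probability $\delta/15$.

For a set $S$ of $j$ authentic indices, let $E_S$ have columns $n_i$, $i\in S$. Apply Fact C with $t^2=2j\log(eT_0/j)+2j+2\log(15/\delta)$. By a union bound, except with probability $\delta/15$, every nonempty $S$ satisfies
$$\|E_S\|^2\le C(p+\ell)+15j\log(eT_0/j).$$
Now let $S$ be the set counted in (R3) at level $t$. We may assume $t\ge1$ and $S\neq\emptyset$, as (R3) is otherwise trivial. We have $jt\le\|FE_S\|_F^2\le\|E_S\|^2$. Hence either $j\le2C(p+\ell)\le\zeta|Z|$, or $t\le30\log(eT_0/j)$. In the second case $j\le eT_0e^{-t/30}\le4e^{-t/30}|Z|$. ∎

## S3 Proof of Lemma 2

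We have $J\le Cq^2$ and $\dim U\le(J+1)k$, which gives the dimension bound. Every round has $\Lambda\ge\Lambda_*$, and at termination $\Lambda_*/2\le\Lambda\le\Lambda_*$.

Call an index *alive* if it is unread and passes all stored tests. Put
$$\Sigma=\frac1T\sum_{i\text{ alive}}\Pi y_iy_i^T\Pi.$$
Write $\|\cdot\|_{(t)}$ for the Schatten $t$-norm. We prove by induction that, before each round and at termination,
$$\|\Sigma\|_{(2q+1)}\le\Lambda\quad\text{and at least half of }Z\text{ is alive}.\tag{6}$$

**A consequence of (6).** Let $c_0=1/(48K)$ and $C_0=30\log64$. Fix unit vectors $v\in\mathbb R^d$ and $w\in\mathbb R^r$. By (R2), (R3) and (4), each of the conditions
$$|v^Tx_i|\le c_0,\qquad |w^Tn_i|^2>C_0,\qquad\|n_i\|^2>C_0r\tag{7}$$
holds for at most $|Z|/8$ indices of $Z$.

Take $w\perp U$ and $v$ parallel to $A^Tw$. Under (6), at least $|Z|/4\ge\alpha T/5$ alive indices of $Z$ avoid the first two conditions. Thus $\Lambda\ge w^T\Sigma w\ge\frac\alpha5(c_0\|A^Tw\|-\sqrt{C_0})_+^2$, and
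$$\|\Pi A\|^2\le C_1\Lambda/\alpha,\tag{8}$$
where $C_1$ depends only on $K$. At termination, this is the claim of the lemma.

**Initialization.** For each unit $v$, at least $|Z|/2$ unread indices of $Z$ avoid the first and third conditions in (7). These sets form a family of VC dimension $O(d)$. By Fact A, the first $k$ samples meet all of them except with probability $\delta/10$.

Given a unit $w\perp U$, choose such a sample for $v$ parallel to $A^Tw$. From $w^Ty_i=0$ we get $c_0\|A^Tw\|\le\sqrt{C_0r}$. So $\|\Pi A\|^2\le C_0r/c_0^2$. For large $C_k$, every $i\in Z$ with $\|n_i\|^2\le C_0r$ therefore passes the initial test. That test also gives $\operatorname{tr}\Sigma\le\Lambda$, which proves (6) at the start.

**The estimates in one round.** Condition on the past and assume (6). Let $\Sigma,\Pi$ be the values after step a), which can only decrease $\Sigma$. Let $\Sigma^+,\Pi^+$ be the values at the end of the round. We claim that the following all hold, except with probability $\delta/(10J)$.

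1. $\|\hat\Sigma_j-\Sigma\|\le\Lambda/(40q)$ for all $j$.
2. $\|F\|^2\le C_2/k$, and hence $\|F\|_F^2\le C_2$, for an absolute constant $C_2$.
3. The indices alive after step a) with $\|Fy_i\|^2<\frac12\|B^T\Pi^+y_i\|^2$ contribute at most $\Lambda/100$ to $T^{-1}\sum_i\|B^T\Pi^+y_i\|^2$.
4. $|\hat f_\nu-f_\nu|\le\frac12 4^{-\nu_*}$ for all $\nu<\nu_*$. Here $Tf_\nu$ counts the indices alive just before step d) with $\|Fy_i\|^2>t_\nu$.

Each batch in step b) is marginally a uniform subset of the $T'\ge(1-\zeta)T$ indices unread at the start of the round. Hence $\mathbb E\hat\Sigma_j=(T/T')\Sigma$, and item 1 follows from Fact B with $R=r+k$, after dividing by $\Lambda$.

Since $q\ge\log r$, we have $\|\Sigma/\Lambda\|_{(2q)}\le e^{1/(4q)}$. Item 1 also gives $\|(\hat\Sigma_j-\Sigma)/\Lambda\|_{(2q)}\le1/(20q)$. Expanding the product and applying Hölder's inequality for Schatten norms yields
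$$\|B-(\Sigma/\Lambda)^q\|_F\le e^{1/4}(e^{1/20}-1)<0.1,\qquad\|B\|_F\le1.4.\tag{9}$$

The matrices $B,\Omega,\Omega'$ are independent. Fact C gives $\|\Pi^+B\|\le C/\sqrt k$, and then $\|\Pi^+B\Omega'\|\le C$. This is item 2.

Given $B$ and $\Omega$, the variable $\|Fy_i\|^2$ has the law of $\|B^T\Pi^+y_i\|^2\chi_k^2/k$. So the expected contribution in item 3 is at most $e^{-k/16}\Lambda\|B\|_F^2$, and Markov's inequality applies.

Item 4 follows from Hoeffding's inequality, because $4^{-\nu_*}\ge1/(4q^2)$, $b\ge C_bq^5$, and the bias is at most $2\zeta$. The total failure probability is at most $Ce^{-ck}+Cqre^{-cC_bq}\le\delta/(10J)$, as claimed.

**The potential decreases.** Let $\nu$ be the index chosen in step d). For $j<\nu$, item 4 gives $f_j\le\frac32 4^{-j}$. Summing over the indices alive at the end of the round,
$$\frac1T\sum_i\|Fy_i\|^2\le t_0+\sum_{j<\nu}t_{j+1}f_j\le7t_0=0.07\Lambda.$$
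By item 3, $\operatorname{tr}(B^T\Sigma^+B)\le0.15\Lambda$.

We have $\Sigma^+\preceq\Pi^+\Sigma\Pi^+$. If $w$ is a unit eigenvector of $\Sigma^+$ with eigenvalue $a>0$, then $\Pi^+w=w$ and $a\le w^T\Sigma w$. Jensen's inequality gives $a^{2q}\le w^T\Sigma^{2q}w$. Multiplying by $a$, summing over an eigenbasis and using (9),
$$\operatorname{tr}\big((\Sigma^+)^{2q+1}\big)\le\|(\Sigma^+)^{1/2}\Sigma^q\|_F^2\le\Lambda^{2q}(2\cdot0.15\Lambda+2\cdot0.01\Lambda)\le\tfrac12\Lambda^{2q+1}.$$
This is the first part of (6) after step e).

**Most of $Z$ stays alive.** By (R1), (8) and item 2, for large $C_k$ every $i\in Z$ has
$$\|\Pi Ax_i\|^2\le k\Lambda/2,\qquad\|FAx_i\|^2=\|F\Pi Ax_i\|^2\le\Lambda/400.$$
Take $\Lambda_*\ge2C_0$. Then the initial test and all the tests from step a) reject only indices of $Z$ with $\|n_i\|^2>C_0r$. There are at most $|Z|/8$ of these in total.

An index of $Z$ rejected in step d) has $\|Fn_i\|^2>t_\nu/4$. By (R3), such indices form a fraction at most $4e^{-t_\nu/(120C_2)}+\zeta$ of $Z$. For large $\Lambda_*$, the exponential term is bounded as follows.

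- If $\nu<\nu_*$, it is at most $4^{-\nu}/32\le f_\nu/16$.
- If $\nu=\nu_*$, it is at most $1/(16J)$, because $t_{\nu_*}\ge q\Lambda_*/100$.

The indices counted by the chosen $f_\nu$ cease to be alive, so these numbers sum to at most one over the rounds. The fraction of $Z$ that has been rejected or read is therefore at most
$$\tfrac18+\tfrac1{16}+\tfrac1{16}+J\zeta+\zeta T/|Z|\le\tfrac12.$$
This completes the induction. The failure probabilities sum to at most $\delta/5$. ∎

## S4 Proof of Lemma 3

Apply Fact A, with accuracy $\epsilon=\theta\alpha/8$, to $Z$ and to the subsets of $Z$ counted in (R2) and (R3) in dimension $m$. This family has VC dimension $O(m^2)$.

The stored sample contains at least $((1-2\eta)\alpha-\zeta-\epsilon)N\ge(1-3\eta)\alpha N$ indices of $Z$. Let $\mathcal I$ be any $h$ of them, with their true vectors $x_i$. Then (F1) holds.

A set in the family of size at most $\beta|Z|$ contains at most $(1.4\alpha\beta+\epsilon)N$ stored indices. Since $h\ge0.7\alpha N$, this is at most $(2\beta+\theta/4)h$. Taking $\beta=3\Psi(D/K)+\zeta$ gives (F2). For (F3), apply (R3) with $F=P/\sqrt{2d}$ and $t=\tau^2/(2d)$, which allows $\beta=\theta/4+\zeta\le3\theta/8$. ∎

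## S5 Proof of Lemma 4

A fit exists, so $M\ge1$. Each selected fit covers at least $(1-\eta)h\ge(1-4\eta)\alpha N$ new indices. Hence
$$M\le\frac1{(1-4\eta)\alpha}\le\min\Big\{\frac2\alpha,\ \frac{L+1}{1+\gamma/5}\Big\}.$$
This proves the claims on $M$, and also gives $M\theta\le\eta/8$.

Let $(A,\mathcal I,(x_i))$ be a fit with matrix $A$, and let $(A_j,\mathcal I_j,(x_i^j))$ be the selected fits. Step 3 has stopped, so more than $\eta h$ indices of $\mathcal I$ lie in $\bigcup_j\mathcal I_j$. Define
$$S_j=\{i\in\mathcal I\cap\mathcal I_j:\|Ax_i-A_jx_i^j\|\le2\tau\},\qquad\omega_j=|S_j|/h-\theta.$$
The vector $Ax_i-A_jx_i^j$ lies in $V+V_j$ and is the difference of the two residuals of $y_i$. Apply (F3) to both fits with the projector onto $V+V_j$. It shows that $S_j$ omits at most $2\theta h$ indices of $\mathcal I\cap\mathcal I_j$. Thus
$$\Big|\bigcup_jS_j\Big|\ge(\eta-2M\theta)h\ge\tfrac34\eta h.\tag{10}$$

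Put $E_j=(I-P_{V_j})A$ and $D_j=(I-P_V)A_j$. For $i\in S_j$, both $\|E_jx_i\|$ and $\|D_jx_i^j\|$ are at most $2\tau$. Applying (F2) to each fit gives
$$\omega_j\le6\Psi\Big(\frac{E_j}{2K\tau}\Big)\le\frac{12K\tau}{\|E_j\|_F},\qquad\omega_j\le6\Psi\Big(\frac{D_j}{2K\tau}\Big).\tag{11}$$
By (10), some $j$ has $\omega_j\ge\eta/(2M)$. For this $j$, $\|E_j\|_F\le24KM\tau/\eta\le C\tau/\alpha$. ∎

## S6 Proof of Lemma 5

Keep the notation of Section S5. Let $c_1=\eta/(24K)$. We may assume $\rho\ge4\tau/c_1$, so that $R:=\rho/(2K\tau)\ge1$.

**Widening from $\tau$ to $\rho$ gains a factor of order $R$.** We claim that every $j$ satisfies
$$\Psi(D_j/\rho)\ge R\,\omega_j/12.\tag{12}$$
If $\|D_j\|_F\ge\rho$, this follows from (5) and the second bound in (11). Otherwise (4) gives $\Psi(D_j/\rho)\ge1/2$. The first bound in (11), together with $\|E_j\|_F>\rho$, gives $\omega_j\le6/R$. So (12) holds in this case too.

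**Many models extend in the direction $u$.** Put $a=\|A^Tu\|\ge\rho$. By (F2) and (4), at most $(\eta/4+\theta)h$ indices of $\mathcal I$ have $|u^TAx_i|\le c_1a$. Let $\mathcal J$ be the set of $j$ for which $S_j$ contains an index with $|u^TAx_i|>c_1a$. By (10),
$$\sum_{j\in\mathcal J}\omega_j\ge\tfrac34\eta-\tfrac14\eta-\theta-M\theta\ge\tfrac14\eta.\tag{13}$$

**The contribution of one model.** Fix $j\in\mathcal J$ and such an index $i$. Write
$$x=x_i^j,\qquad v=A_j^Tu,\qquad H=(I+D_j^TD_j/\rho^2)^{-1}.$$
The density of $\mathcal N(0,I_d)$ is everywhere at least $\Psi(D_j/\rho)$ times the density of $\mathcal N(0,H)$.

Let $g'\sim\mathcal N(0,H)$. Then $\mathbb E\|D_jg'\|^2\le d\rho^2$, so $\mathrm{dist}(A_jg',V)\le2\sqrt d\rho$ with probability at least $3/4$. Next,
$$|v^Tx|\ge c_1a-2\tau\ge c_1a/2,\qquad x^TH^{-1}x\le K^2d+4\tau^2/\rho^2\le2K^2d.$$
By Cauchy–Schwarz, the variance of $u^TA_jg'$ is
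$$v^THv\ge\frac{(v^Tx)^2}{x^TH^{-1}x}\ge\frac{c_1^2a^2}{9K^2d}.$$
A centered Gaussian exceeds half its standard deviation in absolute value with probability greater than $1/2$. With $c_*=c_1/(6K)$, the point $A_jg'$ therefore satisfies both conditions in (3) with probability at least $1/4$.

Averaging over $j$ and using (12) and (13), the probability in (3) is at least
$$\frac1{4M}\sum_{j\in\mathcal J}\Psi(D_j/\rho)\ge\frac{R\eta}{192M}\ge\frac{c\,\alpha\rho}\tau.\qquad∎$$

## S7 Proof of Lemma 6

Let $\Delta=2\sqrt d\rho$. For a synthetic point $z$, set $\xi=P_Vz$ if $\mathrm{dist}(z,V)\le\Delta$, and $\xi=0$ otherwise.

Draw $t=\lfloor2d/\kappa\rfloor$ independent points. Among $\xi_1,\dots,\xi_t$, choose a basis $(\xi_i)_{i\in\mathcal B}$ of their span with the largest volume, giving the empty basis volume one. Then $|\mathcal B|\le d$. Let
$$\mathcal P=\Big\{\sum_{i\in\mathcal B}a_i\xi_i:\ |a_i|\le1\Big\}.$$

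Define the *value* of a finite family in $V$ as the pair (rank, largest volume of a basis), ordered lexicographically. If a further point $\xi_{t+1}$ lies outside $\mathcal P$, it strictly increases the value. Indeed, either it raises the rank, or it has a coefficient of modulus above one and an exchange raises the volume.

In any family of $t+1$ points, at most $d$ points have the property that deleting them lowers the value, since each must belong to a fixed optimal basis. By exchangeability,
$$\Pr(\xi_{t+1}\notin\mathcal P)\le\frac d{t+1}<\frac\kappa2.$$
By Markov's inequality, with probability at least $1/2$ the first $t$ points are such that $\Pr(\xi\notin\mathcal P\mid z_1,\dots,z_t)<\kappa$. Assume this event.

Let $w$ be a unit vector orthogonal to $z_i$ for all $i\in\mathcal B$, and put $u=P_Vw$. Then $A^Tu=A^Tw$. For $i\in\mathcal B$ we have $\xi_i\ne0$, so
$$|u^T\xi_i|=|w^T(I-P_V)z_i|\le\Delta.$$
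Hence $|u^T\xi|\le d\Delta$ for all $\xi\in\mathcal P$.

If $\|A^Tu\|\ge\rho$, the event in (3) has probability at least $\kappa$, so it intersects $\{\xi\in\mathcal P\}$. This gives $c_*\|A^Tu\|/\sqrt d\le d\Delta$. In either case, $\|A^Tw\|\le Cd^2\rho$.

Thus every subspace containing $(z_i)_{i\in\mathcal B}$ satisfies the required bound. With probability at least $1/2$, some $d$ of the $t$ points span such a subspace. By symmetry and a union bound, the first $d$ points do so with probability at least $\frac12\binom td^{-1}\ge\frac12(\kappa/(2e))^d$. ∎

## S8 Proof of Theorem 1

Lemma 1, Lemma 2 for both calls, and Lemma 3 hold together with probability at least $1-4\delta/5$. For $W\subseteq U_2\subseteq U_1$, orthogonality gives
$$\|(I-P_W)A\|_F^2=\|(I-P_{U_1})A\|_F^2+\|(P_{U_1}-P_{U_2})A\|_F^2+\|(P_{U_2}-P_W)A\|_F^2.$$
Since $A$ has rank at most $d$, the first two terms sum to at most $Cd/\alpha$. The third term is the error in $\mathbb R^m$. By Lemma 4, it is at most $C\tau^2/\alpha^2$ for some $V_j$. As $\tau^2\le Cd\log(2/\alpha)$, this proves (1).

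For (2), put
$$\kappa=2e\Big(\frac{24\log(5/\delta)}{\gamma L}\Big)^{1/d}.$$
If $\kappa>1$, then (2) follows from (1). Otherwise $L\ge24/\gamma$, and Lemma 4 gives $L-M\ge\gamma L/12$. Take $\rho=C\tau(1+\kappa/\alpha)$, with $C$ large enough that Lemma 5 applies and the right side of (3) is at least $\kappa$.

If some $V_j$ has Frobenius error at most $\rho$ in $\mathbb R^m$, we use it. If not, Lemmas 5 and 6 show that all the subspaces of step 4 miss the bound of Lemma 6 with probability at most
$$\exp\Big(-\frac{\gamma L}{24}\Big(\frac\kappa{2e}\Big)^d\Big)=\frac\delta5.$$
Outside this event, some returned subspace has third term at most
$$Cd^5\rho^2\le Cd^6\log(2/\alpha)\,(1+\kappa^2/\alpha^2).$$
Since $\log(2/\alpha)\le1/\alpha$, this proves (2). The best subspace in the list satisfies both bounds.

It remains to count resources. Reduce stores an ordered orthonormal basis of $U$, whose prefixes define all the norm tests, and $J$ matrices $F$. This takes $O(rkJ)$ numbers and $O(rkJ)$ amortized operations per sample. Step 2 stores $Nm=O(d^3\ell^9/\alpha^7)$ numbers. After the second call, $m$ and $N$ are polynomial in $d/\alpha$ and $\log(\ell/\delta)$. For each of the at most $2^N$ index sets, the existence of a fit is a sentence covered by Fact D, because square matrices $D$ suffice in (F2). ∎

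## S9 Proof of Theorem 2

The signal will lie in the first $d+1$ coordinates, and all other coordinates of all samples will be independent standard Gaussians. For a unit vector $w\in\mathbb R^{d+1}$, choose $A_w$ with $A_wA_w^T=\sigma^2(I-ww^T)$. The authentic density is
$$p_w(y)=\sqrt{1+\sigma^2}\,\varphi(y)\exp\Big(-\frac{\sigma^2(w^Ty)^2}{2(1+\sigma^2)}\Big),$$
where $\varphi$ is the density of $\mathcal N(0,(1+\sigma^2)I_{d+1})$. Restrict $w$ to the cap around $e_{d+1}$ of angular radius
$$\phi_0=\frac{\lambda}{2\alpha\sqrt{d(1+\sigma^2)}}\le\frac12.$$

**One distribution hides all these models.** Let $g\sim\mathcal N(0,I_{d+1})$, and let $\phi\in[0,\pi/2]$ be its angle to the equator. This angle is independent of $\|g\|$. Its density is proportional to $\cos^{d-1}\phi$, so it is nonincreasing, with maximum $2\Gamma(\frac{d+1}2)/(\sqrt\pi\,\Gamma(\frac d2))\le\sqrt d$.

Every $w$ in the cap has $|w^Tg|\ge\|g\|\sin((\phi-\phi_0)_+)$. Splitting at $\phi=\phi_0$ and shifting the remaining integral gives
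$$\mathbb E\sup_we^{-\sigma^2(w^Tg)^2/2}\le\sqrt d\,\phi_0+\mathbb Ee^{-\sigma^2g_{d+1}^2/2}=\sqrt d\,\phi_0+(1+\sigma^2)^{-1/2}.$$
Therefore $\int\sup_wp_w\le1+\lambda/(2\alpha)=:1/\alpha'$, where $\alpha'>\alpha$. Normalizing $\sup_wp_w$ gives a density $Q$ with $Q\ge\alpha'p_w$ for every $w$ in the cap.

An i.i.d. sample of size $T$ from $Q$ thus contains $\mathrm{Binomial}(T,\alpha')$ draws from $p_w$. For large $T$, this number is at least $\lceil\alpha T\rceil$ with probability at least $5/6$. Count the surplus draws as outliers. For each $w$ we obtain a valid stream within total variation distance $1/6$ of $Q^{\otimes T}$.

**A short list cannot cover the cap.** Take $w=(\beta,\sqrt{1-\|\beta\|^2})$, with $\beta$ uniform in the $d$-dimensional ball of radius $\sin\phi_0$. Under $Q^{\otimes T}$, the returned list is independent of $w$.

On $d$-dimensional subspaces, $\|(I-P_W)P_{W'}\|_F=\|P_W-P_{W'}\|_F/\sqrt2$ is a metric. The distance between the ranges of $A_w$ and $A_{w'}$ is $\sin\angle(w,w')\ge\frac2\pi\|\beta-\beta'\|$. So the values of $\beta$ whose subspace is within distance $\epsilon$ of a given $W$ lie in a ball of radius $\pi\epsilon$.

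Set $\epsilon=\sin\phi_0/(2\pi L^{1/d})\ge\phi_0/(7L^{1/d})$. The $L$ returned subspaces cover a set of $\beta$ of probability at most $2^{-d}\le1/2$. Hence, for some $w$, with probability at least $1/2-1/6=1/3$ on the valid stream, every returned $W$ has
$$1-\mathrm{E.V.}(W)\ge\frac{\epsilon^2}d\ge\frac{\lambda^2}{196\,\alpha^2d^2(1+\sigma^2)L^{2/d}}.$$
The theorem follows from $1+\sigma^2\le2\sigma^2$ and $\|A_w\|_F^2=d\sigma^2$. ∎
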